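# ON THE NONSEPARATION OF SETS WITH A COMMON DIRECTION AT DIFFERENT SCALES

Claude

*Autonomous unpublished manuscript*

A criterion for local nonseparation of finitely many closed subsets of a Banach space is proved. The sets are assumed to be subtransversal uniformly with respect to independent dilations, and to satisfy a compactness condition. Both assumptions hold under the density hypothesis of the Krastanov–Ribarska nonseparation theorem, and for all transversal closed sets in finite dimensions. Under these assumptions any common nonzero Bouligand tangent vector implies nonseparation, and no derivability is needed. The optimal constant in the Krastanov–Ribarska theorem is determined. In finite dimensions a tangential intersection property and a directional multiplier rule follow.

**2020 Mathematics Subject Classification:** 49J52, 49J53, 49K27, 46N10.

**Key words:** nonseparation of sets, uniform tangent set, transversality, Bouligand tangent cone, Lagrange multiplier rule.

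## 1. Introduction

Sets with a common point $x_0$ are *locally separated* at $x_0$ if $x_0$ is an isolated point of their intersection. Geometric proofs of multiplier rules and of the Pontryagin maximum principle translate optimality into local separation, and then use a theorem which rules out separation in terms of tangent cones. In a finite-dimensional space $X$, two closed sets are not locally separated if their Clarke cones satisfy $C^A-C^B=X$ and $C^A\cap C^B\ne\{0\}$ (cf. [12]). The type of the cones matters: Bressan [6] showed that a Clarke cone cannot be paired with a Boltyanskii cone. So does the dimension, as the example of a Hilbert cube and a ray in [8] shows.

Krastanov and Ribarska obtained a Banach space version (Theorem 2.6 of [8], see also [9]). Let $C^A$ and $C^B$ be uniform tangent cones to the closed sets $A$ and $B$ at $x_0$, let $\bar{\mathbf B}$ be the closed unit ball, and let $M>1$ and $0<\varepsilon<1/(9+8M)$. Then $A$ and $B$ are not locally separated, provided that

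(A1) every unit vector is at distance less than $\varepsilon$ from $(C^A\cap M\bar{\mathbf B})-(C^B\cap M\bar{\mathbf B})$;

(A2) some unit vector is at distance less than $\varepsilon$ both from a unit vector of $C^A$ and from a unit vector of $C^B$.

The strongest later result known to us is due to Bivas, Krastanov and Ribarska. In [4] they relax (A1) to strong tangential transversality, which implies subtransversality [3]; the case of finitely many sets is studied in [11]. By Proposition 3.1 of [3], two closed sets which are subtransversal with constant $K$ are not locally separated if a unit Bouligand tangent vector to one of them is at distance less than $1/K$ from a unit *derivable* tangent vector to the other.

Both (A2) and derivability supply points $a\in A$ and $b\in B$ which have almost the same direction from $x_0$ and almost the same distance to $x_0$. We show that, under two assumptions, the distances may be unrelated. The assumptions are a dilation-invariant form of subtransversality and a compactness condition. They hold in each of the following cases:

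- (A1) is satisfied with some $\varepsilon<1$ or, more generally, the two sets are strongly tangentially transversal;
- the sets are transversal, and strong tangential transversality holds along a subspace of finite codimension;
- the sets are transversal and $X$ is finite-dimensional.

Under these assumptions Theorem 2.6 below replaces (A2) by a condition which is necessary and sufficient for nonseparation, for any finite number of sets. In particular, a common nonzero Bouligand tangent vector suffices. To our knowledge this is new even for two transversal sets in finite dimensions. It does not come from an intersection formula for Bouligand cones, because that formula fails in this setting (Example 3.4). Our first assumption is stronger than the subtransversality used in [3]. Some strengthening is unavoidable once derivability is dropped (Example 2.12).

Section 2 contains the main theorem, sufficient conditions for its assumptions, and examples showing that they are needed. There we also show that the theorem of [8] holds exactly for $\varepsilon\le 1/(2M+1)$. In Section 3 we derive a tangential intersection property and a multiplier rule in finite dimensions.

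## 2. A nonseparation criterion

In this section $X$ is a real Banach space with closed unit ball $\bar{\mathbf B}$ and unit sphere $\mathbf S$. The sets $A_1,\dots,A_n\subset X$, $n\ge2$, are closed and contain $x_0=0$. All local notions refer to the origin. For $p_1,\dots,p_n\in X$ we put $\operatorname{diam}(p_i):=\max_{i,j}\|p_i-p_j\|$.

The Bouligand tangent cone to a set $S$ is denoted by $T_S$. A unit vector belongs to $T_S$ iff it is the limit of $a_k/\|a_k\|$ for some $a_k\in S\setminus\{0\}$ with $a_k\to0$. A vector $v$ is a derivable tangent vector if $\operatorname{dist}(tv,S)=o(t)$ as $t\downarrow0$.

**Definition 2.1.** *A bounded set $D$ is a uniform tangent set to the closed set $S\ni0$ if for every $\eta>0$ there is $\delta>0$ such that*
$$S\cap\big(x+t(v+\eta\bar{\mathbf B})\big)\ne\emptyset\quad\text{for all } v\in D,\ x\in S\cap\delta\bar{\mathbf B},\ t\in[0,\delta].$$
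*A cone $C$ is a uniform tangent cone if $C\cap\bar{\mathbf B}$ is a uniform tangent set.*

By Theorem 2.3 of [5], this property is equivalent to each of the two notions, "uniform" and "sequence uniform", introduced in [8]. If $D$ is a uniform tangent set, then so are $\operatorname{co}(D\cup\{0\})$ and $cD$ for $c>0$ (Proposition 2.4 of [4]).

**Definition 2.2.** *A closed subspace $Y\subset X$ is covered if there are convex uniform tangent sets $D_i$ to $A_i$ with the following property: for all $y_1,\dots,y_n\in Y\cap\bar{\mathbf B}$ and $\eta>0$ there exist $d_i\in D_i$ with $\operatorname{diam}(y_i+d_i)\le\eta$.*

**Remark 2.3.** The subspace $\{0\}$ is always covered. For $n=2$, the subspace $Y$ is covered whenever
$$Y\cap\rho\bar{\mathbf B}\subset\overline{\operatorname{co}}\,(D_1-D_2)$$
for some $\rho>0$ and some uniform tangent sets $D_i$ to $A_i$. Indeed, one can use the sets $(2/\rho)\operatorname{co}(D_i\cup\{0\})$. For $Y=X$ this inclusion is the strong tangential transversality of [4].

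**Definition 2.4.** *The sets $A_1,\dots,A_n$ are subtransversal at all scales with constant $K\ge1$ if there is $\delta>0$ with the following property. Let $\alpha_i>0$, $p_i\in X$ and $r:=\operatorname{diam}(p_i)$ satisfy*
$$\alpha_ip_i\in A_i,\qquad \alpha_i(\|p_i\|+Kr)<\delta\qquad(i=1,\dots,n).\tag{1}$$
*Then there is $z\in X$ such that $\alpha_iz\in A_i$ and $\|z-p_i\|\le Kr$ for all $i$.*

The case $\alpha_1=\dots=\alpha_n=1$ is ordinary subtransversality, up to the value of the constant.

**Definition 2.5.** *The asymptotic angle of $A_1,\dots,A_n$ is*
$$\theta:=\lim_{\delta\downarrow0}\ \inf\Big\{\operatorname{diam}\Big(\frac{a_i}{\|a_i\|}\Big):\ a_i\in A_i,\ 0<\|a_i\|<\delta\Big\},\qquad\inf\emptyset:=+\infty .$$

No relation between the norms $\|a_i\|$ is imposed. Hence $\theta=0$ whenever $\bigcap_iT_{A_i}\ne\{0\}$. We can now state the main result.

**Theorem 2.6.** *Assume that*

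(H1) *$A_1,\dots,A_n$ are subtransversal at all scales with constant $K$;*

(H2) *there is a covered subspace $Y$ such that for every $\eta>0$ one can find $\delta>0$ and a finite set $F\subset X$ with*
$$\{u\in\mathbf S:\ \text{for each } i \text{ there is }\alpha_i\in(0,\delta)\text{ with }\alpha_iu\in A_i\}\subset F+Y+\eta\bar{\mathbf B}.$$

*Then the following are equivalent:*

(i) *$A_1,\dots,A_n$ are not locally separated;*

(ii) *$\theta=0$;*

(iii) *$\theta<1/K$.*

*In particular, the sets are not locally separated if $\bigcap_iT_{A_i}\ne\{0\}$.*

Condition (H2) holds if some covered subspace $Y$ has finite codimension, since bounded subsets of $X/Y$ are then totally bounded. It holds with $Y=\{0\}$ if one of the sets lies in a finite-dimensional subspace.

The proof compares two operations on common directions of the sets. The first brings the scales closer together, at the price of moving away from the origin. The second combines scales taken from two directions which are close modulo $Y$. By (H2) the second operation is available often enough to compensate for the loss in the first.

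**Proof.** The implications (i)⇒(ii)⇒(iii) are obvious. Suppose that (iii) holds and that the sets are locally separated. If (H1) is applied with $\alpha_i=1$ to points near the origin, the resulting $z$ must be $0$. Thus
$$\max_i\|a_i\|\le K\operatorname{diam}(a_i)\quad\text{for all sufficiently small } a_i\in A_i.\tag{2}$$

Put $\eta:=1/(48K^2)$ and $h_0:=1/(2K)$. Let $F$ correspond to $\eta$ in (H2), and let $N$ be the number of its elements. After multiplying the sets $D_i$ from Definition 2.2 by $3$, we may use that definition for all $y_i\in Y\cap3\bar{\mathbf B}$. Fix $M$ with $D_i\subset M\bar{\mathbf B}$ for all $i$.

Let $\Sigma$ be the set of all $s=(s_1,\dots,s_n)\in\mathbb R^n$ for which there is $u\in\mathbf S$ with $e^{-s_i}u\in A_i$ for all $i$. We call such a vector $u$ a *direction* of $s$. We call $t(s):=\min_is_i$ the *depth* of $s$, and put $I(s):=\{i:s_i=t(s)\}$. Note that
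$$z\ne0\ \text{ and }\ e^{-s_i}z\in A_i\text{ for all }i\quad\Longrightarrow\quad(s_i-\ln\|z\|)_{i=1}^n\in\Sigma.\tag{3}$$

*Step 1. The set $\Sigma$ has points of arbitrarily large depth.* By (iii) there are arbitrarily small nonzero $a_i\in A_i$ such that the vectors $p_i:=a_i/\|a_i\|$ satisfy $K\operatorname{diam}(p_i)<1$. Applying (H1) with $\alpha_i=\|a_i\|$, we get $z$ with $0<\|z\|<2$ and $\alpha_iz\in A_i$. The claim follows from (3).

Among the index sets $I$ for which
$$\Sigma_I:=\{s\in\Sigma:\ I(s)=I\}$$
has points of arbitrarily large depth, fix one of maximal cardinality. It is nonempty, and $I\ne\{1,\dots,n\}$ because the sets are locally separated. For $s\in\Sigma_I$ define the *gap* $g(s):=\min_{j\notin I}s_j-t(s)>0$, and put
$$G(T):=\inf\{g(s):\ s\in\Sigma_I,\ t(s)\ge T\}.$$
The function $G$ is finite, nonnegative and nondecreasing.

Choose $L$ so large that no $s\in\Sigma$ of depth at least $L-1$ has $|I(s)|>|I|$. Increasing $L$, we may also assume the following:

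- all directions of points of depth at least $L$ lie in $F+Y+\eta\bar{\mathbf B}$;
- Definition 2.1 holds for each $D_i$ with our $\eta$ and with $\delta=e^{-L}$;
- (2) holds whenever all $\|a_i\|\le(M+1)e^{-L}$;
- the inequality in (1) holds whenever all $\alpha_i\le e^{-L}$ and all $\|p_i\|\le M+2$.

*Step 2. We have*
$$G(T+1)\ge G(T)+h_0\quad\text{for all }T\ge L.\tag{4}$$
Let $s\in\Sigma_I$ have direction $u$ and depth $t\ge L$, and let $h:=\min\{h_0,g(s)\}$. Apply (H1) with
$$\alpha_i=e^{-t},\quad p_i=u\quad(i\in I),\qquad\alpha_j=e^{h-s_j},\quad p_j=e^{-h}u\quad(j\notin I).$$
Here $r=1-e^{-h}\le h_0$, so $\|z-u\|\le1/2$. By (3), the point $s'$ given by
$$s_i'=t-\ln\|z\|\quad(i\in I),\qquad s'_j=s_j-h-\ln\|z\|\quad(j\notin I)$$
belongs to $\Sigma$. Its depth is at least $t-1$. If $h=g(s)$, then $I(s')$ strictly contains $I$, contrary to the choice of $L$. Hence $h=h_0<g(s)$, $s'\in\Sigma_I$ and $g(s')=g(s)-h_0$. This proves (4).

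*Step 3. Let $s,s'\in\Sigma_I$ have depths $t,t'\ge L$ with $t'-t<g(s)$. Suppose that they have directions $u,u'$ which lie in the same set $f+Y+\eta\bar{\mathbf B}$, $f\in F$. Then there is $s''\in\Sigma_I$ with*
$$g(s'')=g(s)-(t'-t),\qquad t(s'')\ge t'-\ln(M+2).\tag{5}$$

Choose $y\in Y$ with $\|u'-u-y\|\le2\eta$. Then $\|y\|\le3$. Put $y_i:=y$ for $i\in I$ and $y_j:=0$ for $j\notin I$. Since $Y$ is covered, there are $d_i,d_i'\in D_i$ with
$$\operatorname{diam}(y_i+d_i)\le\eta,\qquad\operatorname{diam}(-y_i+d'_i)\le\eta.\tag{6}$$
Fix $k\notin I$ and put $\tau:=e^{-t}$. We first bound $\|u+d_k\|$ from below.

The vectors $(d_i+d_i')/2\in D_i$ have diameter at most $\eta$. By Definition 2.1 with $x=0$, there are $a_i\in A_i$ within $\eta\tau$ of $\tau(d_i+d_i')/2$. Their diameter is at most $3\eta\tau$, so (2) gives
$$\|d_k+d_k'\|\le2(3K+1)\eta\le8K\eta .$$
Next take $b_i:=\tau u\in A_i$ for $i\in I$, and choose $b_j\in A_j$ within $\eta\tau$ of $\tau d_j'$ for $j\notin I$. By (6), each such $b_j$ is within $2\eta\tau$ of $\tau d_k'$. Now (2) gives $1\le K(\|u-d_k'\|+4\eta)$. Consequently,
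$$\|u+d_k\|\ge\|u-d_k'\|-\|d_k+d_k'\|\ge\frac1K-12K\eta.\tag{7}$$

We now take the scales with indices in $I$ from $s'$ and the other scales from $s$:
$$\alpha_i:=e^{-t'},\quad u_i:=u'\quad(i\in I),\qquad\alpha_j:=e^{-s_j},\quad u_j:=u\quad(j\notin I).$$
For every $i$ we have $\alpha_iu_i\in A_i$ and $\|u_i-u-y_i\|\le2\eta$. Definition 2.1, applied at the point $\alpha_iu_i$ with step $\alpha_i$, gives $p_i$ such that $\alpha_ip_i\in A_i$ and $\|p_i-u_i-d_i\|\le\eta$. By (6), $\|p_i-(u+d_k)\|\le4\eta$ for all $i$, so $\operatorname{diam}(p_i)\le8\eta$. Hence (H1) yields $z$ with $\alpha_iz\in A_i$ for all $i$ and
$$\|z-(u+d_k)\|\le4\eta+8K\eta\le12K\eta .$$
Together with (7) this gives $1/(2K)\le\|z\|\le M+2$. By (3), the point
$$s''_i=t'-\ln\|z\|\quad(i\in I),\qquad s''_j=s_j-\ln\|z\|\quad(j\notin I)$$
belongs to $\Sigma$. Since $t'-t<g(s)$, it belongs to $\Sigma_I$ and satisfies (5).

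*Step 4. The contradiction.* Put $R:=2+\ln(M+2)$. By (4) there is $T\ge L$ with $G(T)>NR+1$. For $l=0,\dots,N$ let $T_l:=T+lR$, and choose $s^l\in\Sigma_I$ of depth $t_l\ge T_l$ with
$$g(s^l)<G(T_l)+h_0 .$$
By (4), $t_l<T_l+1$. Two of these $N+1$ points, say $s^l$ and $s^m$ with $l<m$, have directions in the same set $f+Y+\eta\bar{\mathbf B}$. Moreover,
$$R-1<t_m-t_l<NR+1<G(T)\le g(s^l).$$
Step 3, applied to $s=s^l$ and $s'=s^m$, gives $s''\in\Sigma_I$ with $t(s'')\ge t_m-\ln(M+2)\ge T_l$ and
$$g(s'')<G(T_l)+h_0-(R-1)<G(T_l).$$
This contradicts the definition of $G(T_l)$. □

We turn to sufficient conditions for (H1). They rely on Ekeland's principle [7] in the following form. Equip $E:=\prod_i\alpha_i^{-1}A_i$ with the complete metric $d(x,x'):=\max_i\|x_i-x_i'\|$. If $\phi\ge0$ is continuous on $E$, $p\in E$ and $\gamma>0$, then there is $x\in E$ with
$$d(x,p)\le\phi(p)/\gamma,\qquad\phi(x')\ge\phi(x)-\gamma\,d(x',x)\quad\text{for all }x'\in E.\tag{8}$$

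For equal scales, the estimate in the next lemma is essentially Proposition 3.3 of [4] combined with Theorem 2.3 of [3].

**Lemma 2.7.** *Let $n=2$, and let $D_i\subset M\bar{\mathbf B}$ be uniform tangent sets to $A_i$ with $\rho\bar{\mathbf B}\subset\overline{\operatorname{co}}\,(D_1-D_2)$, where $0<\rho\le M$. Then* (H1) *holds with every $K>M/\rho$, and* (H2) *holds with $Y=X$.*

**Proof.** The second assertion follows from Remark 2.3. For the first we may assume that the $D_i$ are convex. Choose $\eta>0$ with $(M+\eta)/K<\rho-3\eta$, and take $\delta$ from Definition 2.1 for both sets. Given data satisfying (1), apply (8) with $\phi(x)=\|x_1-x_2\|$ and $\gamma=1/K$. Then $\|x_i-p_i\|\le Kr$ and $\|\alpha_ix_i\|<\delta$.

Suppose that $x_1\ne x_2$. Choose $d_i\in D_i$ such that $d_1-d_2$ is within $\eta$ of $\rho(x_2-x_1)/\|x_2-x_1\|$. For small $\tau>0$ there is $x'\in E$ with $\|x_i'-x_i-\tau d_i\|\le\eta\tau$. Then $\phi(x')\le\phi(x)-(\rho-3\eta)\tau$ and $d(x',x)\le(M+\eta)\tau$, contrary to (8). So we may take $z:=x_1=x_2$. □

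**Corollary 2.8.** *Let $C^A$ and $C^B$ be uniform tangent cones to the closed sets $A$ and $B$, and let* (A1) *hold with $M>1$ and $\varepsilon\in(0,1)$. Then $A$ and $B$ are not locally separated if and only if*
$$\theta<\frac{1-\varepsilon}{M}.$$
*In particular,* (A1) *and* (A2) *imply nonseparation whenever $\varepsilon\le1/(2M+1)$. For every $M>1$ and every larger $\varepsilon$ this implication fails in some two-dimensional space.*

**Proof.** Let $D:=(C^A\cap M\bar{\mathbf B})-(C^B\cap M\bar{\mathbf B})$. By (A1), every functional of norm one has supremum at least $1-\varepsilon$ on $D$. The Hahn–Banach theorem gives $(1-\varepsilon)\bar{\mathbf B}\subset\overline{\operatorname{co}}\,D$. The equivalence now follows from Lemma 2.7 and Theorem 2.6.

Since $C^A\subset T_A$ and $C^B\subset T_B$, condition (A2) gives $\theta<2\varepsilon$. The inequality $2\varepsilon\le(1-\varepsilon)/M$ is equivalent to $\varepsilon\le\varepsilon_0:=1/(2M+1)$.

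For the last assertion, equip $\mathbb R^2$ with the norm $\max\{|x|,\ \varepsilon_0|x|+|y|\}$. The vectors $(1,\pm\varepsilon_0)$ have norm one and are at distance $\varepsilon_0$ from the unit vector $(1,0)$. Let $A=C^A$ and $B=C^B$ be the two lines which they span. Then
$$D=\{(x,y):\ \varepsilon_0|x|+|y|\le2M\varepsilon_0\}\supset(1-\varepsilon_0)\bar{\mathbf B}.$$
Thus (A1) and (A2) hold for every $\varepsilon>\varepsilon_0$, while $A\cap B=\{0\}$. □

The uniform tangent sets need not cover the whole space. To show this we use the standard notion of transversality (cf. [10], and the proof of Proposition 2.7 in [3]).

**Definition 2.9.** *The sets $A_1,\dots,A_n$ are transversal if there are $K_0,\delta_0>0$ such that for all $a_i\in A_i\cap\delta_0\bar{\mathbf B}$, $w_i\in\bar{\mathbf B}$ and $\tau\in(0,\delta_0)$ there is $w\in K_0\bar{\mathbf B}$ with $a_i+\tau(w_i+w)\in A_i$ for all $i$.*

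**Lemma 2.10.** *If $A_1,\dots,A_n$ are transversal and some covered subspace $Y$ has finite codimension, then* (H1) *holds with some $K$.*

**Proof.** Let $\pi$ be a linear map of $X$ onto a Euclidean space $\mathbb R^m$, with kernel $Y$ and $\|\pi\|\le1$. Choose $c>0$ with $\|\pi^*\ell\|\ge c|\ell|$ for all $\ell\in\mathbb R^m$. Let $D_i\subset M\bar{\mathbf B}$ be as in Definition 2.2. Fix positive numbers
$$\kappa<\min\Big\{1,\frac{c}{6n(1+K_0)}\Big\},\qquad\eta\le\frac{\kappa}{6(\sqrt n+1)},\qquad\gamma<\frac{\kappa}{2(M+1)},$$
and put $K:=(\sqrt n+1)/\gamma$. Let $\delta\le\delta_0$ correspond to $\eta$ in Definition 2.1 for all $D_i$.

Given data satisfying (1), apply (8) to
$$\phi(x):=\psi(x)+\kappa\operatorname{diam}(x_i),\qquad\psi(x):=\Big(\sum_{i<n}|\pi(x_i-x_n)|^2\Big)^{1/2}.$$
Since $\phi(p)\le(\sqrt n+1)r$, we have $\|x_i-p_i\|\le Kr$, and the points $a_i:=\alpha_ix_i$ lie in $A_i\cap\delta\bar{\mathbf B}$. It suffices to show that all $x_i$ coincide.

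Suppose that $\psi(x)>0$. Then $\psi$ is Fréchet differentiable at $x$, and its partial derivatives $\xi_i$ satisfy $\sum_i\xi_i=0$ and $\sum_i\|\xi_i\|\ge c$. If $x'\in E$ differs from $x$ only in the $i$-th coordinate, then (8) gives $\psi(x')-\psi(x)\ge-2\kappa\|x_i'-x_i\|$. Using differentiability and multiplying by $\alpha_i$, we get
$$\langle\xi_i,a-a_i\rangle\ge-3\kappa\|a-a_i\|\quad\text{for all }a\in A_i\text{ close to }a_i .$$
Choose $w_i\in\bar{\mathbf B}$ with $\sum_i\langle\xi_i,w_i\rangle\le-c/2$. Substitute the points $a_i+\tau(w_i+w)$ from Definition 2.9, with $\tau$ small, and sum over $i$. The result is $c/2\le3\kappa n(1+K_0)$, contrary to the choice of $\kappa$.

Thus $\psi(x)=0$. Suppose that $r':=\operatorname{diam}(x_i)>0$. The vectors $y_i:=(x_i-x_n)/r'$ lie in $Y\cap\bar{\mathbf B}$ and have diameter one. Choose $d_i\in D_i$ with $\operatorname{diam}(y_i+d_i)\le\eta$. For small $\tau\in(0,r')$ there is $x'\in E$ with $\|x'_i-x_i-\tau d_i\|\le\eta\tau$. We can write
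$$x_i'=x_n+(r'-\tau)y_i+\tau q_i,\qquad\operatorname{diam}(q_i)\le3\eta .$$
Therefore
$$\phi(x')\le3\sqrt n\,\eta\tau+\kappa(r'-\tau+3\eta\tau)\le\phi(x)-\kappa\tau/2 .$$
Since $d(x',x)\le(M+1)\tau$, this contradicts (8). □

Theorem 2.6 and Lemma 2.10 give the following statement.

**Corollary 2.11.** *Let $A_1,\dots,A_n$ be transversal, and let some covered subspace have finite codimension (which is automatic if $\dim X<\infty$). Then the sets are not locally separated if and only if $\theta=0$. In particular, they are not locally separated if $\bigcap_iT_{A_i}\ne\{0\}$.*

The next two examples concern the assumptions of Theorem 2.6.

**Example 2.12.** *Ordinary subtransversality cannot replace* (H1). In $X=\mathbb R$ let
$$A_1:=\{0\}\cup\{4^{-k}:k\ge0\},\qquad A_2:=2A_1 .$$
Then $\max\{|a_1|,|a_2|\}\le2|a_1-a_2|$ for all $a_i\in A_i$, so the sets are subtransversal and locally separated. Nevertheless, (H2) holds and $T_{A_1}=T_{A_2}=[0,\infty)$.

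**Example 2.13.** *Condition* (H2) *cannot be omitted in any infinite-dimensional Banach space.* Such a space contains a basic sequence. Hence there are unit vectors $e_k$, $k\in\mathbb Z$, and biorthogonal functionals $e_k^*$ with $\|e_k^*\|\le\mu$ for some $\mu\ge1$. Put
$$w(k+\tau):=(1-\tau)e_k+\tau e_{k+1}\qquad(k\in\mathbb Z,\ 0\le\tau\le1).$$
The map $w$ is 2-Lipschitz and $1/(2\mu)\le\|w(\sigma)\|\le1$.

Let $\rho,\rho'>0$ and $\|\rho w(\sigma)-\rho'w(\sigma')\|=\epsilon\max\{\rho,\rho'\}$. We claim that
$$\epsilon\le\frac1{8\mu}\quad\Longrightarrow\quad|\ln(\rho/\rho')|\le6\mu\epsilon\ \text{ and }\ |\sigma-\sigma'|\le12\mu\epsilon.\tag{9}$$
Indeed, each coordinate of the difference has modulus at most $\mu\epsilon\max\{\rho,\rho'\}$. Each value of $w$ has a coordinate at least $1/2$, so the supports of $w(\sigma)$ and $w(\sigma')$ overlap. Their union $J$ has at most three elements, and $|k-\sigma'|\le2$ for $k\in J$. Applying $\sum_{k\in J}e_k^*$ and $\sum_{k\in J}(k-\sigma')e_k^*$ to the difference, we obtain
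$$|\rho-\rho'|\le3\mu\epsilon\max\{\rho,\rho'\},\qquad\rho|\sigma-\sigma'|\le6\mu\epsilon\max\{\rho,\rho'\}.$$
The first inequality gives $1/2\le\rho/\rho'\le2$, and (9) follows.

Define
$$A_1:=\{0\}\cup\{e^{2|\sigma|+\sigma-s}w(\sigma):\ \sigma\in\mathbb R,\ s\in\{1,4,16,\dots\}\},$$
$$A_2:=\{0\}\cup\{e^{2|\sigma|-t}w(\sigma):\ \sigma\in\mathbb R,\ t\in\{2,8,32,\dots\}\}.$$
These sets are closed. Indeed, by (9), along a sequence with nonzero limit both $\sigma$ and the exponent converge, so $s$ (respectively $t$) is eventually constant.

Taking $\sigma=0$, we see that $e_0\in T_{A_1}\cap T_{A_2}$. At a nonzero common point of the sets we must have $\sigma=s-t$. Since $|s-t|\ge t/2$, such a point has norm at least $1/(2\mu)$. So the sets are locally separated.

It remains to check (H1). Let $\alpha_ip_i\in A_i$ and $r=\|p_1-p_2\|$. If some $p_i$ is zero, take $z=0$. Otherwise write $p_1=\rho w(\sigma)$ and $p_2=\rho'w(\sigma')$, where
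$$\rho=\alpha_1^{-1}e^{2|\sigma|+\sigma-s},\qquad\rho'=\alpha_2^{-1}e^{2|\sigma'|-t},$$
and put $\epsilon:=r/\max\{\rho,\rho'\}$. If $\epsilon>1/(8\mu)$, then $\|p_i\|\le8\mu r$, and again we take $z=0$. If $\epsilon\le1/(8\mu)$, put $\sigma^*:=s-t+\ln(\alpha_1/\alpha_2)$ and
$$z:=\alpha_1^{-1}e^{2|\sigma^*|+\sigma^*-s}w(\sigma^*)=\alpha_2^{-1}e^{2|\sigma^*|-t}w(\sigma^*).$$
Then $\alpha_iz\in A_i$. Since $\sigma-\sigma^*=\ln(\rho/\rho')-2|\sigma|+2|\sigma'|$, (9) gives $|\sigma-\sigma^*|\le30\mu\epsilon\le4$. Also $z=\rho e^{\Delta}w(\sigma^*)$ with $|\Delta|\le3|\sigma-\sigma^*|$. Hence $\|z-p_1\|\le C\mu\epsilon\rho\le C\mu r$ for an absolute constant $C$, and $\|z-p_2\|\le(C\mu+1)r$. This proves (H1).

**Remark 2.14.** Example 2.13 concerns (H1) and not transversality. We do not know whether the codimension assumption in Corollary 2.11 can be dropped when $X$ is a Hilbert space.

## 3. Applications

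In this section $X=\mathbb R^d$ with the Euclidean norm, and
$$Z:=\mathbf S\cap T_{A_1}\cap\dots\cap T_{A_n}.$$
We use Theorem 2.6 to locate tangent vectors to the intersection of the sets, and then deduce a multiplier rule.

Recall that $\xi$ is a Fréchet normal to $S$ at $a\in S$ if $\langle\xi,a'-a\rangle\le o(\|a'-a\|)$ for $a'\in S$. The following cone is due to Ginchev–Mordukhovich and to Gfrerer. For its history and for the qualification condition, see [2], in particular formula (13) there.

**Definition 3.1.** *For $u\in\mathbf S$, the directional normal cone $N_S(u)$ consists of all limits of Fréchet normals to $S$ at points $a_k\in S\setminus\{0\}$ with $a_k\to0$ and $a_k/\|a_k\|\to u$. We call $u\in Z$ regular if*
$$\xi_i\in N_{A_i}(u),\quad\xi_1+\dots+\xi_n=0\quad\Longrightarrow\quad\xi_1=\dots=\xi_n=0 .$$

A diagonal argument shows that $u\mapsto N_S(u)$ has closed graph. After normalizing $(\xi_1,\dots,\xi_n)$, it follows that the nonregular points of $Z$ form a closed set. Under the usual qualification condition for the limiting normal cones at the origin, all points of $Z$ are regular.

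**Lemma 3.2.** *If every point of $Z$ is regular, then* (H1) *holds with some $K$.*

**Proof.** Otherwise, for every positive integer $k$ there are $\alpha_i$ and $p_i$ satisfying (1) with $K=k$ and $\delta=1/k$ for which the required $z$ does not exist. Then $r>0$. Since $z=0$ is not suitable, $\max_i\|p_i\|>kr$.

Put $\psi(x):=(\sum_{i<n}\|x_i-x_n\|^2)^{1/2}$, and let $x$ minimize
$$\Phi(x):=\psi(x)+\frac{4\sqrt n}{k^2r}\sum_i\|x_i-p_i\|^2$$
on $\prod_i\alpha_i^{-1}A_i$. From $\Phi(x)\le\Phi(p)\le\sqrt n\,r$ we obtain
$$\|x_i-p_i\|\le kr/2,\qquad\operatorname{diam}(x_i)\le2\sqrt n\,r,\qquad\max_i\|x_i\|>kr/2,\qquad\|\alpha_ix_i\|<1/k .$$
So for large $k$ all $x_i$ are nonzero, and along a subsequence all $x_i/\|x_i\|$ converge to the same $u\in Z$.

We have $\psi(x)>0$, because otherwise $z=x_1$ would be suitable. The partial gradients $\zeta_i$ of $\psi$ at $x$ satisfy $\sum_i\zeta_i=0$ and $\sum_{i<n}\|\zeta_i\|^2=1$. By minimality, $-\nabla_i\Phi(x)$ is a Fréchet normal to $\alpha_i^{-1}A_i$ at $x_i$, and hence to $A_i$ at $\alpha_ix_i$. It differs from $-\zeta_i$ by at most $4\sqrt n/k$. Passing to the limit along a further subsequence, we find that $u$ is not regular, a contradiction. □

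**Theorem 3.3.** *Let $C$ be a connected component of $Z$ all of whose points are regular. Then*
$$C\cap T_{A_1\cap\dots\cap A_n}\ne\emptyset .$$
*In particular, if $Z$ is totally disconnected and all its points are regular, then $T_{A_1\cap\dots\cap A_n}=\bigcap_iT_{A_i}$.*

**Proof.** Let $W$ be the compact set of those points of $Z$ which are nonregular or belong to $T_{A_1\cap\dots\cap A_n}$. Suppose that $C\cap W=\emptyset$. In a compact metric space, a component is the intersection of the open-and-closed sets containing it. Hence there is a relatively open and closed set $P\subset Z$ with $C\subset P$ and $P\cap W=\emptyset$.

Choose $\gamma>0$ smaller than the distance from $P$ to $Z\setminus P$, and put
$$\Gamma:=\{tu:\ t\ge0,\ u\in\mathbf S,\ \operatorname{dist}(u,P)\le\gamma\},\qquad A_i':=A_i\cap\Gamma .$$
The cone $\Gamma$ is closed, contains $P$ in its interior, and satisfies $\Gamma\cap Z=P$. Therefore $\mathbf S\cap\bigcap_iT_{A_i'}=P$, and $N_{A_i'}(u)=N_{A_i}(u)$ for $u\in P$.

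By Lemma 3.2 the sets $A_i'$ satisfy (H1). They satisfy (H2) with $Y=\{0\}$, and their asymptotic angle is zero because $P\ne\emptyset$. Theorem 2.6 gives nonzero points $a_k\in\bigcap_iA_i'$ tending to the origin. A cluster point of $a_k/\|a_k\|$ belongs to $P\cap W$, a contradiction. The last assertion follows because the components are then single points. □

In general one cannot conclude that the whole component is tangent to the intersection.

**Example 3.4.** Let $\varphi(r):=\frac r4\sin\ln r$, $\varphi(0):=0$, and
$$A_i:=\{x\in\mathbb R^3:\ x_i=\varphi(\|x\|)\},\qquad i=1,2 .$$
Then $T_{A_i}=\{v:|v_i|\le\|v\|/4\}$. Away from the origin $A_i$ is a smooth surface. Since $|\varphi'|<1/2$, its normal lines make an angle of less than $\pi/6$ with the $i$-th coordinate axis. So every point of $Z$ is regular, and Theorems 2.6 and 3.3 apply. However, $T_{A_1\cap A_2}$ lies in the plane $v_1=v_2$, while $T_{A_1}\cap T_{A_2}$ has nonempty interior.

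Moreover, $\varphi$ is Lipschitz and $\varphi(r)/r$ has no limit as $r\downarrow0$. Hence neither set has a nonzero derivable tangent vector, and neither Theorem 2.6 of [8] nor Proposition 3.1 of [3] applies to this pair.

Finally, consider the problem
$$f(x)\to\min\quad\text{subject to}\quad x\in S_1\cap\dots\cap S_m,\tag{10}$$
where $f:\mathbb R^d\to\mathbb R$ is locally Lipschitz, $f(0)=0$, and the sets $S_i$ are closed. Put $f^-(v):=\liminf_{t\downarrow0}f(tv)/t$. The set of critical directions is
$$Z_0:=\{v\in\mathbf S\cap T_{S_1}\cap\dots\cap T_{S_m}:\ f^-(v)\le0\}.$$
It is computed from $f$ and from each $S_i$ separately. For $v\in\mathbf S$, let $\partial f(0;v)$ be the set of limits of Fréchet subgradients of $f$ at nonzero points $x_k\to0$ with $x_k/\|x_k\|\to v$.

Multiplier rules in a prescribed critical direction are known under directional differentiability and qualification assumptions on the constraints (cf., for example, [1]). The next rule needs no such assumptions. In exchange, it provides one direction in each component of $Z_0$.

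**Corollary 3.5.** *Let the origin be a local solution of* (10). *Then every connected component of $Z_0$ contains a vector $v$ for which there are $\xi_i\in N_{S_i}(v)$, $i=1,\dots,m$, satisfying one of the following conditions:*

(i) *$-(\xi_1+\dots+\xi_m)\in\partial f(0;v)$;*

(ii) *$\xi_1+\dots+\xi_m=0$ and not all $\xi_i$ are zero.*

**Proof.** As in [8], we pass to $g(x):=f(x)+\|x\|^2$. The closed sets
$$\operatorname{epi}g,\qquad S_1\times\mathbb R,\ \dots,\ S_m\times\mathbb R,\qquad\mathbb R^d\times(-\infty,0]$$
are locally separated at the origin of $\mathbb R^{d+1}$. For these sets, $Z$ consists of the unit vectors $(w,r)$ with $w\in\bigcap_iT_{S_i}$ and $f^-(w)\le r\le0$. Necessarily $w\ne0$, so $(w,r)\mapsto w/\|w\|$ is a continuous map of $Z$ into $Z_0$.

Let $C_0$ be a component of $Z_0$, and let $C$ be the component of $Z$ containing $C_0\times\{0\}$. The above map sends $C$ into $C_0$. By Theorem 3.3, $C$ contains a nonregular point $(w,r)$. Put $v:=w/\|w\|\in C_0$.

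Thus there are directional normals to the listed sets which are not all zero and whose sum is zero. They have the form
$$(\xi_0,-\lambda),\qquad(\xi_1,0),\ \dots,\ (\xi_m,0),\qquad(0,\lambda),$$
with $\lambda\ge0$ and $\xi_i\in N_{S_i}(v)$ for $i\ge1$.

A Fréchet normal $(\xi,-\beta)$ to $\operatorname{epi}g$ at a point near the origin, lying over $x$, satisfies $\|\xi\|\le\Lambda\beta$, where $\Lambda$ is a local Lipschitz constant of $g$. If $\beta>0$, then $\xi/\beta-2x$ is a Fréchet subgradient of $f$ at $x$. We pass to the limit in these relations. If $\lambda=0$, then $\xi_0=0$ and (ii) holds. If $\lambda>0$, we may assume that $\lambda=1$. Then $\xi_0\in\partial f(0;v)$ and (i) holds. □

## REFERENCES

Statements in [2]–[5] are numbered as in the arXiv versions.

[1] K. Bai, J. J. Ye. Directional necessary optimality conditions for bilevel programs. *Math. Oper. Res.*, **47** (2022); arXiv:2004.01783.

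[2] M. Benko, H. Gfrerer, J. V. Outrata. Calculus for directional limiting normal cones and subdifferentials. *Set-Valued Var. Anal.*, **27** (2019); arXiv:1712.04704.

[3] M. Bivas, M. Krastanov, N. Ribarska. On tangential transversality. *J. Math. Anal. Appl.*, **481** (2020); arXiv:1810.01809.

[4] M. Bivas, M. Krastanov, N. Ribarska. On strong tangential transversality. *J. Math. Anal. Appl.*, **490** (2020); arXiv:1810.01814.

[5] M. Bivas, N. Ribarska, M. Valkov. Properties of uniform tangent sets and Lagrange multiplier rule. *C. R. Acad. Bulgare Sci.*, **71** (2018); arXiv:1712.01540.

[6] A. Bressan. On the intersection of a Clarke cone with a Boltyanskii cone. *SIAM J. Control Optim.*, **45**, No 6 (2007), 2054–2064.

[7] I. Ekeland. On the variational principle. *J. Math. Anal. Appl.*, **47** (1974), 324–353.

[8] M. I. Krastanov, N. K. Ribarska. On the geometry of the Pontryagin maximum principle in infinite dimensional spaces. *Mathematics and Education in Mathematics*, Proc. 45th Spring Conference of the Union of Bulgarian Mathematicians, Pleven, 2016.

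[9] M. I. Krastanov, N. K. Ribarska. Nonseparation of sets and optimality conditions. *SIAM J. Control Optim.*, **55**, No 3 (2017), 1598–1618.

[10] A. Y. Kruger. About regularity of collections of sets. *Set-Valued Anal.*, **14** (2006), 187–206.

[11] N. K. Ribarska, M. Tasheva. Transversality and strong tangential transversality of a finite number of sets. *J. Convex Anal.*, **32**, No 3 (2025), 767–788.

[12] H. Sussmann. On the validity of the transversality condition for different concepts of tangent cone to a set. Proc. 45th IEEE Conference on Decision and Control, San Diego, 2006, 241–246.
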